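# Consistent Greedy Interventional Equivalence Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Interventional Equivalence Search (GIES) is the standard score-based algorithm for causal discovery from experiments. It pools all datasets in one likelihood, but it can return the wrong equivalence class even in the sample limit. In this paper, we repair GIES without changing its score or its operators. We show that the orderings along which interventional data can be modelled are exactly the linear extensions of one partial order, and that $p^2$ score comparisons recover this order for $p$ variables. We then prove an interventional form of Meek's conjecture. It follows that if moves conflicting with the partial order are vetoed, every score-increasing search ends at the true interventional equivalence class. The guarantee holds for every conservative family of targets and needs no observational data. With $\lfloor\log_2p\rfloor+1$ experiments, the search recovers linear-Gaussian models of any density in polynomial time, without faithfulness. Finally, we show that lookahead cannot replace the veto: on graphs of degree four, escaping a local optimum can require $(p-1)/2$ operators at once.

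## 1 Introduction

Causal discovery seeks the causal graph behind a collection of data. Often this collection consists of several experiments, each of which perturbs different variables. A mechanism that an experiment leaves alone is informed by that experiment's samples, so it is natural to learn from all datasets together.

For observational data, Greedy Equivalence Search (GES) [2, 11] finds the true Markov equivalence class in the sample limit. Ejaz and Bareinboim [5] showed that this remains true whichever score-increasing operators are chosen. They used this freedom to decline certain edge insertions, gaining speed and accuracy.

For interventional data, the corresponding guarantee has been missing. GIES [6] extends GES with a pooled score, but it is inconsistent [19]. The correct procedure of [5] learns all adjacencies from observational data and uses experiments only for orientation. Its pooled relative, LGIES, is more accurate in their simulations but has no guarantee. They therefore call for a correct algorithm that draws on interventional data at every stage [5, App. D.3].

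In this paper, we give one. Declining insertions is optional for observational data, but we show that it restores correctness for interventional data. Our contributions are as follows.

1. **A consistent greedy search.** In Sec. 3.4, we develop Consistent GIES (CGIES), which adds one veto to GIES. Every run ends at the true class in the sample limit (Thm. 3). To our knowledge, this is the first such guarantee for a search with the score and operators of GIES.
2. **The structure of interventional models.** In Secs. 3.1 and 3.2, we characterize the orderings that can fit the data (Thm. 1). We also prove that inclusion of interventional models is generated by edge additions and equivalence-preserving reversals (Thm. 2).
3. **Weaker assumptions.** Observational data is not required. In the linear-Gaussian case, faithfulness is needed only within groups of variables that no experiment separates. For suitable designs it is not needed at all (Cor. 2).
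4. **A lower bound on lookahead.** In Sec. 4, we show that without a veto, the pooled score has traps that no sublinear lookahead escapes (Thm. 4).

Related work is discussed in Appendix A. All proofs are in Appendix C.

## 2 Background

**Notation.** Capital letters denote variables and bold letters denote sets. Graphs are directed acyclic graphs (DAGs) over a set $\mathbf V$ of $p$ variables, and $H$ is the true DAG. We write $\mathbf{Pa}_Y$ for the parents of $Y$, and $\mathbf{An}(\mathbf W)$ for $\mathbf W$ together with its ancestors in $H$. Given an ordering, $\mathbf{Pre}_Y$ is the set of variables before $Y$. Densities are strictly positive with respect to a product measure, and identities between them hold almost everywhere.

**Interventions [6].** Let $\mathcal I$ be a known family of targets $\mathbf I\subseteq\mathbf V$. As in GIES, it is *conservative*: each variable lies outside some target. The empty target need not be included. A family $P=(P_{\mathbf I})_{\mathbf I\in\mathcal I}$ *fits* a DAG $G$, or is $\mathcal I$-Markov to it, if

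$$P_{\mathbf I}(\mathbf v)=\prod_{Y\notin\mathbf I}f_Y(y\mid \mathbf{pa}^G_Y)\prod_{Y\in\mathbf I}g_{\mathbf I,Y}(y)\qquad\text{for all }\mathbf I\in\mathcal I,\tag{1}$$

where the kernels $f_Y$ do not depend on $\mathbf I$. The set of such families is $\mathcal M_{\mathcal I}(G)$. DAGs with the same set form an *interventional Markov equivalence class* ($\mathcal I$-MEC). The graph $G_{\overline{\mathbf I}}$ is $G$ without its edges into $\mathbf I$. We assume that $P$ fits $H$.

**The pooled score.** We observe $N$ independent samples, of which a fraction tending to $w_{\mathbf I}>0$ comes from $P_{\mathbf I}$. For results about scores, the model is linear-Gaussian or multinomial. The local score $s(Y,\mathbf Z)$ is the maximized log-likelihood of $Y$ given $\mathbf Z$ over all samples in which $Y$ is not a target, minus $\frac12\log N$ per parameter. The pooled BIC is $S(G)=\sum_Ys(Y,\mathbf{Pa}^G_Y)$ [6, 7]. Its population counterpart is the loss

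$$L(G)=\min_Q\sum_{\mathbf I}w_{\mathbf I}\,\mathrm{KL}(P_{\mathbf I}\,\|\,Q_{\mathbf I}),$$

where $Q$ ranges over the parametric families that fit $G$. Both $S$ and $L$ are constant on each $\mathcal I$-MEC, and $L(G)=0$ exactly when $P$ fits $G$.

"In the sample limit" means with probability tending to one as $N\to\infty$. Standard likelihood asymptotics give two properties in this limit.

- **(S1)** If $L(G)<L(G')$, then $S(G)>S(G')$.
- **(S2)** If $P$ fits both $G$ and $G'$, and $G$ has fewer parameters, then $S(G)>S(G')$.

**Greedy Interventional Equivalence Search [6].** GIES moves between $\mathcal I$-MECs so as to increase $S$. An Insert, Delete or Turn operator picks a DAG in the current class, adds, removes or reverses one edge, and passes to the class of the resulting DAG.

## 3 Consistent Greedy Interventional Equivalence Search

### 3.1 The cut order

An observational distribution fits every complete DAG, so GES can always compensate for an early mistake by adding edges. Interventional data fits only some complete DAGs. We first determine which ones.

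**Definition 1 (Cells and cut order).** Two variables are in the same *cell* if every target contains both or neither. An edge is *cut* if its endpoints are in different cells. We write $X\prec_HY$ if $H$ has a directed path from $X$ to $Y$ whose first edge is cut.

The relation $\prec_H$ is a strict partial order, which we call the *cut order* and usually write as $\prec$. An ordering *extends* $\prec$ if it puts $X$ before $Y$ whenever $X\prec Y$. A set $\mathbf W$ is *closed* if $X\prec Y$ and $Y\in\mathbf W$ imply $X\in\mathbf W$.

**Example 1.** Let $H$ be $A\to B\to X\to C\to D$ and let $\mathcal I=\{\emptyset,\{X\}\}$. The cut edges are $B\to X$ and $X\to C$. Thus $B\prec X\prec C$ and $X\prec D$. The variables $C$ and $D$ are incomparable, and $A$ is comparable to nothing. ∎

**Definition 2 (Terminal variable).** A variable $Y\in\mathbf W$ is *terminal in* $\mathbf W$ if

1. $P_{\mathbf I}(y\mid\mathbf w\setminus y)$ is the same for all $\mathbf I\not\ni Y$, and
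2. $Y$ is independent of $\mathbf W\setminus Y$ in $P_{\mathbf I}$ for all $\mathbf I\ni Y$.

An ordering is *valid* if every $Y$ is terminal in $\mathbf{Pre}_Y\cup Y$. We then write $h_Y$ for the common conditional density of $Y$ given $\mathbf{Pre}_Y$.

Fix any topological ordering of a DAG $G$. By the chain rule, $P$ fits $G$ if and only if this ordering is valid and each $h_Y$ depends on no predecessors other than $\mathbf{Pa}^G_Y$.

**Definition 3 (Cell-faithfulness).** A family $P\in\mathcal M_{\mathcal I}(H)$ is *cell-faithful* to $H$ if the following holds for every ordering that extends $\prec$. Whenever $X\in\mathbf{Pre}_Y$ is d-connected to $Y$ in $H$ given $\mathbf{Pre}_Y\setminus X$, the two are dependent given that set in each $P_{\mathbf I}$ with $Y\notin\mathbf I$.

The name reflects that these d-connections have all their arrowheads in one cell (Lemma 1). The condition follows from the assumption made in [5], which is case 1 below.

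**Proposition 1.** *A family $P\in\mathcal M_{\mathcal I}(H)$ is cell-faithful to $H$ in either of the following cases.*

1. *Each $P_{\mathbf I}$ is faithful to $H_{\overline{\mathbf I}}$.*
2. *Every edge of $H$ is cut, and $H$ is* minimal*, meaning that each $f_Y$ depends on each parent of $Y$.*

**Theorem 1 (Valid orderings).** *Let $P$ be cell-faithful to $H$ and let $\mathbf W$ be closed. Then $Y$ is terminal in $\mathbf W$ if and only if $Y$ is $\prec$-maximal in $\mathbf W$. Consequently, an ordering is valid if and only if it extends $\prec$.*

The theorem makes no assumption about which conditionals change across experiments. The changes that it needs are forced by (1).

### 3.2 An interventional Chickering–Meek theorem

The backward phase of GES rests on Chickering's proof of Meek's conjecture [2]. We now give the interventional version. An edge $X\to Y$ is *covered* if $\mathbf{Pa}_Y=\mathbf{Pa}_X\cup X$. Reversing a covered edge that is not cut preserves the $\mathcal I$-MEC.

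**Theorem 2 (Inclusion of interventional models).** *For any conservative family $\mathcal I$ and any DAGs $H,G$, the following are equivalent.*

*(a) $\mathcal M_{\mathcal I}(H)\subseteq\mathcal M_{\mathcal I}(G)$.*

*(b) Some family that is cell-faithful to $H$ fits $G$.*

*(c) Every d-separation of $G$ holds in $H$, and some topological ordering of $G$ extends $\prec_H$.*

*(d) A sequence of DAGs leads from $H$ to $G$ in which each step adds an edge or reverses a covered edge that is not cut.*

In particular, inclusion depends on the experiments only through their cells.

### 3.3 Learning the cut order

One score comparison decides whether a variable is terminal. Let $s_{\mathbf I}$ be the local score computed from the samples of $P_{\mathbf I}$ alone, again with penalty $\frac12\log N$ per parameter. For $\mathbf Z=\mathbf W\setminus Y$, we say that Test$(Y,\mathbf W)$ *passes* if

$$s(Y,\mathbf Z)+\sum_{\mathbf I\ni Y}s_{\mathbf I}(Y,\emptyset)\;\ge\;\sum_{\mathbf I\in\mathcal I}s_{\mathbf I}(Y,\mathbf Z).\tag{2}$$

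> **Algorithm 1: GetOrder**
>
> 1. Set $\mathbf W\gets\mathbf V$. Repeatedly remove from $\mathbf W$ a variable $Y$ for which Test$(Y,\mathbf W)$ passes, or any variable if none passes. Let $\pi$ be the reverse of the order of removal.
> 2. For each variable $Y$:
>    - Set $\mathbf W\gets\mathbf{Pre}_Y\cup Y$, using $\pi$.
>    - Visit each $X\in\mathbf{Pre}_Y$ from last to first, and remove it from $\mathbf W$ if Test$(X,\mathbf W)$ passes.
>    - Declare $X\mathrel{\hat\prec}Y$ for each remaining $X\ne Y$.
> 3. Return $\hat\prec$.

**Proposition 2 (Correctness of GetOrder).** *GetOrder uses at most $p^2$ tests and returns an acyclic relation. If $P$ is cell-faithful to $H$, this relation is $\prec$ in the sample limit.*

### 3.4 The CGIES algorithm

**Strategy 1 (OrderVeto).** Call an $\mathcal I$-MEC *admissible* if one of its DAGs has a topological ordering that extends $\hat\prec$. Discard every operator whose result is not admissible.

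**Proposition 3.** *Admissibility is decidable in polynomial time. If $P$ is cell-faithful to $H$ and $\hat\prec$ equals $\prec$, then a class is admissible if and only if one of its DAGs is a subgraph of a DAG that $P$ fits.*

**Example 2.** (Ex. 1 continued.) From the empty graph, inserting $D\to X$ can increase the score, because $D$ predicts $X$ in the observational data. No DAG containing this edge can fit $P$, and OrderVeto discards the insertion. The false edge $X\to D$ is allowed, and it will be deleted later. ∎

> **Algorithm 2: CGIES**
>
> 1. Compute $\hat\prec$ with GetOrder.
> 2. Start from any admissible class, such as that of the empty graph.
> 3. Apply any score-increasing Insert, Delete or Turn operator that survives OrderVeto.
> 4. Repeat step 3 until no such Insert or Delete exists. Return the current class.

We can now state the main result.

**Theorem 3 (Correctness of CGIES).** *Let $\mathcal I$ be any conservative family, and assume one of the following.*

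1. *The model is linear-Gaussian and $P$ is cell-faithful to $H$.*
2. *The model is multinomial, each $P_{\mathbf I}$ is faithful to $H_{\overline{\mathbf I}}$, and the proportions $(w_{\mathbf I})$ lie outside a Lebesgue-null set that depends on $P$.*

*Then, in the sample limit, every run of CGIES returns the $\mathcal I$-MEC of $H$, which is the unique maximizer of the pooled score. The same holds for runs consisting of one phase of insertions followed by one phase of deletions, each continued as long as possible.*

When $\mathcal I=\{\emptyset\}$, nothing is vetoed, and we recover the guarantee for Generalized GES [5, Thm. 1]. Richer experiments make the cells smaller, which reduces both the cost of the search and the assumptions it needs.

**Corollary 1 (Runtime).** *If every cell has at most $c$ variables, a two-phase run of CGIES uses $2^c\,\mathrm{poly}(p)$ local score evaluations and graph operations, however dense $H$ is.*

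**Corollary 2 (Learning without faithfulness).** *For every $p$, there is a fixed family of $\lfloor\log_2p\rfloor+1$ targets such that any positive $P$ that fits some DAG fits exactly one minimal DAG. In the linear-Gaussian case, two-phase CGIES returns this DAG in the sample limit, with polynomially many score evaluations and graph operations.*

Eberhardt, Glymour and Scheines [4] showed that this number of experiments is sufficient, and in the worst case necessary, under faithfulness. Dropping faithfulness therefore costs no additional experiments.

## 4 Lookahead does not replace the veto

One might instead try to repair GIES by enlarging its neighborhoods. Call a sequence of at most $k$ Insert, Delete or Turn operators a *$k$-move*. A $k$-move is *improving* if its final score exceeds its initial score, whatever happens in between.

**Theorem 4 (Linear lookahead is necessary).** *Let $m\ge2$ and fix positive sampling proportions. There exist a DAG $H$ on $2m+1$ variables with maximum degree four, a family $\{\emptyset,\mathbf I\}$, and a linear-Gaussian $P$ whose members are faithful to $H$ and $H_{\overline{\mathbf I}}$, such that in the sample limit:*

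1. *some sequence of score-increasing insertions leads from the empty graph to a class $\mathcal E$, and*
2. *no sequence of improving $(m-1)$-moves leads from $\mathcal E$ to the class of $H$.*

The construction is a chain of triangles that can be run backwards at almost no loss in both regimes. Every partial reversal has a larger loss.

## 5 Conclusions

We showed that GIES becomes consistent once it declines the moves that conflict with the cut order. The forward phase succeeds because this order describes exactly which orderings can fit the data (Thm. 1). The backward phase succeeds because Meek's conjecture holds for interventional models (Thm. 2). The resulting search scores every operator on the pooled data and applies to any conservative family of targets (Thm. 3).

# Appendices

## A Background and related works

### A.1 Definitions and previous results

We write $H\le G$ if every d-separation of $G$ holds in $H$.

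**Fact 1 (Connecting walks [15]).** Variables $X,Y\notin\mathbf Z$ are d-connected given $\mathbf Z$ if and only if some walk between them has every collider occurrence in $\mathbf Z$ and every other occurrence outside $\mathbf Z$. Passing to a subwalk, we may assume that $X$ and $Y$ occur only at its ends.

**Fact 2 (Ordered pairwise Markov property; see [9]).** Fix a topological ordering of $G$. Then $H\le G$ if and only if, for all $Y$, each $X\in\mathbf{Pre}_Y\setminus\mathbf{Pa}^G_Y$ is d-separated from $Y$ in $H$ given $\mathbf{Pre}_Y\setminus X$.

**Fact 3 ([6, Thm. 10]).** Two DAGs are in the same $\mathcal I$-MEC if and only if they have the same skeleton, the same v-structures, and the same directions on cut edges. The *essential graph* of a class directs the edges on which all its members agree and leaves the others undirected.

**Fact 4 ([2, Thm. 4]).** If $H\le G$, a sequence of edge additions and covered edge reversals transforms $H$ into $G$, and every intermediate graph is a DAG $D$ with $D\le G$.

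**Fact 5 ([16]).** Almost every linear-Gaussian parameterization of a DAG is faithful to it. Any distribution that is Markov and faithful to a DAG satisfies *composition*: a variable that is conditionally independent of each member of a set is conditionally independent of the set.

**Fact 6 ([3]).** A vertex of a partially directed graph is a *potential sink* if it has no outgoing directed edge, and each of its undirected neighbors is adjacent to all other vertices adjacent to it. Suppose repeated removal of potential sinks empties the graph. Directing each edge toward the endpoint removed first then gives a DAG that keeps all directed edges and has no new v-structures.

### A.2 Related works

**Learning from interventional data.** Consistency of the global maximizer of an interventional score is known [1, 7], but it does not show that a local search finds that maximizer. Wang et al. [19] proved that GIES is inconsistent, and Thm. 4 extends this negative conclusion to compound moves. Consistent permutation searches [17, 19, 20] start from an observational dataset and search over orderings. The $\mathcal I$-Orient procedure [5] is score-based, but takes the observational class as input. Thm. 3 concerns the pooled search itself.

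**Orders and invariance.** Partial orders inferred from changes of mechanism go back to [18]. Invariance of conditionals is the basis of [14]. Removing sinks recursively is a familiar technique, used for example in [12]. Consistent restrictions of observational GES appear in [5, 13].

The last step in the proof of Thm. 2 adds source vertices and invokes Chickering's theorem, a device in the spirit of the augmented graphs of [17, 20]. The new ingredient is Thm. 1, which makes the device applicable without observational data or faithfulness to an augmented graph.

**Learning without faithfulness.** Hyttinen et al. [8] identify linear models without faithfulness, allowing cycles and confounders. They require an experiment that targets $X$ but not $Y$ for every *ordered* pair $(X,Y)$. Mazaheri et al. [10] replace faithfulness with an assumption on the effects of interventions. The identifiability statement in Cor. 2 is nonparametric and only needs unordered pairs to be separated.

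## B Limitations

Our guarantees are asymptotic for fixed $p$, and we report no experiments. Like GIES, we assume no unobserved confounding, known targets, and interventions that remove the influence of parents.

Test (2) fits regressions with up to $p-1$ covariates in each dataset, so it may be unreliable when datasets are small. One can also run GIES and keep the higher-scoring output. This preserves consistency, since the true class is the unique maximizer.

Thm. 4 concerns searches that are initialized at $\mathcal E$ or that may choose any improving operator. We do not claim that the highest-scoring rule reaches $\mathcal E$ from the empty graph.

## C Proofs

### C.1 The cut order

The first lemma is purely graphical. It holds for any partition of the vertices into cells.

**Lemma 1.** *Fix an ordering that extends $\prec$, and let $X\in\mathbf{Pre}_Y$. On a walk that connects $X$ and $Y$ given $\mathbf{Pre}_Y\setminus X$, as in Fact 1, every arrowhead points to a variable in the cell of $Y$.*

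*Proof.* Every vertex of the walk is a collider, an endpoint, or an ancestor of one of these. It therefore lies in $\mathbf{An}(\mathbf{Pre}_Y\cup Y)$.

Let $A\to B$ be a cut edge on the walk. Then $A\prec D$ for some $D\in\mathbf{Pre}_Y\cup Y$, so $A\in\mathbf{Pre}_Y$. This occurrence of $A$ is not a collider, so $A$ is not in the conditioning set. Hence $A=X$.

Following the walk from $Y$, we thus stay in the cell of $Y$, except possibly on a last edge whose tail is $X$. ∎

*Proof of Proposition 1.* In case 1, a target $\mathbf I\not\ni Y$ is disjoint from the cell of $Y$. By Lemma 1, the connecting walk survives in $H_{\overline{\mathbf I}}$, and faithfulness gives the dependence.

In case 2, $\prec$ is the ancestor relation, so its extensions are the topological orderings of $H$. For these, $X$ is d-connected to $Y$ given $\mathbf{Pre}_Y\setminus X$ only if $X\in\mathbf{Pa}_Y$. For $\mathbf I\not\ni Y$, the conditional density of $Y$ given $\mathbf{Pre}_Y$ is $f_Y$, which depends on $X$. ∎

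The next two lemmas use no form of faithfulness.

**Lemma 2.** *If $\mathbf W$ is closed and $Y$ is $\prec$-maximal in $\mathbf W$, then $Y$ is terminal in $\mathbf W$.*

*Proof.* Let $\mathbf A=\mathbf{An}(\mathbf W)$. Consider a cut edge $X\to B$ with $B\in\mathbf A$. Then $X\prec D$ for some $D\in\mathbf W$. Closedness gives $X\in\mathbf W$, and maximality gives $X\ne Y$.

The marginal of $P_{\mathbf I}$ on $\mathbf A$ is the product of the factors in (1) indexed by $\mathbf A$. By the previous paragraph, each variable of $(\mathbf A\setminus\mathbf W)\cup Y$ occurs only in factors indexed by its own cell. We may therefore integrate out $\mathbf A\setminus\mathbf W$ cell by cell. This expresses $P_{\mathbf I}(\mathbf w)$ as a product with one term per cell. Only the term for the cell $\mathbf C$ of $Y$ involves $y$.

If $Y\notin\mathbf I$, this term is built from the kernels $f$ alone. It is the same for all such $\mathbf I$, and normalizing it in $y$ gives $P_{\mathbf I}(y\mid\mathbf w\setminus y)$. If $Y\in\mathbf I$, the term is $\prod_{B\in\mathbf C\cap\mathbf W}g_{\mathbf I,B}$, so $Y$ is independent of $\mathbf W\setminus Y$. ∎

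**Lemma 3.** *Suppose the marginals of $P$ on $\mathbf W$ fit a minimal DAG $G$. If $Y$ is terminal in $\mathbf W$, then no edge of $G$ out of $Y$ is cut.*

*Proof.* Let $f$ denote the kernels for $G$, and let $\mathbf{Ch}$ be the children of $Y$. For $\mathbf A\subseteq\mathbf{Ch}$, put $\Phi_{\mathbf A}=\prod_{C\in\mathbf A}f_C$. We first show that for $\mathbf A,\mathbf B\subseteq\mathbf{Ch}$ and any functions $\alpha,\beta$,

$$\Phi_{\mathbf A}/\Phi_{\mathbf B}=\alpha(y)\,\beta(\mathbf w\setminus y)\quad\Longrightarrow\quad\mathbf A=\mathbf B.\tag{3}$$

Suppose $\mathbf A\neq\mathbf B$, and let $C$ be topologically last in their symmetric difference. After cancelling common factors, $f_C$ is the only kernel on the left that involves $c$. Solving for it gives

$$f_C=\alpha'(\mathbf w\setminus c)\,\beta'(\mathbf w\setminus y)$$

for some positive $\alpha',\beta'$. Since $f_C$ integrates to one in $c$, we obtain $f_C=\beta'/\int\beta'\,dc$. This does not depend on $y$, which contradicts minimality and proves (3).

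For $\mathbf I\ni Y$, the conditional of $Y$ given $\mathbf W\setminus Y$ is proportional to $g_{\mathbf I,Y}\Phi_{\mathbf{Ch}\setminus\mathbf I}$. Since $Y$ is terminal, this conditional is a function of $y$ alone. By (3), $\mathbf{Ch}\setminus\mathbf I=\emptyset$.

For $\mathbf I\not\ni Y$, the conditional is proportional to $f_Y\Phi_{\mathbf{Ch}\setminus\mathbf I}$. It is the same for all such $\mathbf I$. By (3), so is the set $\mathbf{Ch}\setminus\mathbf I$.

By conservativeness, any child $C$ lies outside some target. The first conclusion shows that this target omits $Y$. The second then shows that $C$ lies outside every target that omits $Y$. Since $C$ also lies in every target containing $Y$, the two share a cell. ∎

*Proof of Theorem 1.* Lemma 2 shows that maximal variables are terminal. It follows that every ordering extending $\prec$ is valid.

Now suppose $Y$ is not maximal in the closed set $\mathbf W$. Choose an ordering that extends $\prec$ and lists $\mathbf W$ first. It is valid. Hence the marginals on $\mathbf W$ fit the minimal DAG $G$ in which the parents of each variable $D$ are the predecessors on which $h_D$ depends.

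In $H$, there is a directed path $Y\to B\to\cdots\to D$ with $D\in\mathbf W$ and with its first edge cut. We allow $B=D$. Shorten the path so that its interior avoids $\mathbf W$. No later edge is cut, since closedness would put its tail in $\mathbf W$. Thus $D$ is in the cell of $B$, which differs from that of $Y$.

Since $Y\prec D$, we have $Y\in\mathbf{Pre}_D\subseteq\mathbf W$. The path d-connects $Y$ and $D$ given $\mathbf{Pre}_D\setminus Y$. By cell-faithfulness, $G$ contains the cut edge $Y\to D$. By Lemma 3, $Y$ is not terminal.

Finally, consider any valid ordering. The set $\mathbf V$ is closed, so its last variable is maximal. Removing this variable leaves a closed set. By induction, the ordering extends $\prec$. ∎

### C.2 Inclusion of interventional models

*Proof of Theorem 2.*

**(a) ⇒ (b).** By Fact 5, generic linear-Gaussian parameters make every $P_{\mathbf I}$ faithful to $H_{\overline{\mathbf I}}$. This family is cell-faithful by Prop. 1, and it fits $G$ by (a).

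**(b) ⇒ (c).** Any topological ordering of $G$ is valid, so it extends $\prec_H$ by Thm. 1. If $X\in\mathbf{Pre}_Y\setminus\mathbf{Pa}^G_Y$, then $h_Y$ does not depend on $X$. By cell-faithfulness, $X$ and $Y$ are d-separated in $H$ given $\mathbf{Pre}_Y\setminus X$. Fact 2 gives $H\le G$.

**(c) ⇒ (d).** For each cell, add two new source vertices, each a parent of every variable in that cell. This turns $H,G$ into $H^+,G^+$. Regard each new vertex as a cell of its own. List the new vertices first, followed by the ordering in (c). The result is a topological ordering of $G^+$ that extends $\prec_{H^+}$.

We show that $H^+\le G^+$ using Fact 2. Suppose a walk in $H^+$ connects $X\in\mathbf{Pre}_Y$ to $Y$ given $\mathbf{Pre}_Y\setminus X$. No new vertex is interior to the walk, because it would be a non-collider, and when $Y\in\mathbf V$ it would be conditioned on. We consider three cases.

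- If $Y$ is new, then so is $X$. A walk between two sources has a collider. The conditioning set contains only sources, so the walk cannot be connecting.
- If $X,Y\in\mathbf V$, the walk lies in $H$. Since $H\le G$, Fact 2 gives $X\in\mathbf{Pa}^G_Y$.
- If $X$ is new and $Y\in\mathbf V$, Lemma 1 shows that the first edge points into the cell of $Y$. Thus $X$ is a parent of $Y$ in $G^+$.

Hence $H^+\le G^+$. Fact 4 gives a sequence from $H^+$ to $G^+$. Let $D$ be any DAG in it.

Skeletons only grow along the sequence, so each new vertex has the same neighbors in $D$ as in $H^+$ and $G^+$. The two sources $F,F'$ of a cell are marginally d-separated in $G^+$, and therefore in $D$. It follows that $F\to Y\leftarrow F'$ in $D$ for every $Y$ in that cell.

So no step changes an edge at a new vertex. The endpoints of a reversed covered edge have the same new parents, and hence lie in the same cell. Deleting the new vertices yields the sequence in (d).

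**(d) ⇒ (a).** Adding an edge preserves (1). Reversing a covered edge preserves the skeleton and v-structures. If that edge is not cut, the model is unchanged by Fact 3. ∎

### C.3 Correctness of the search

*Proof of Proposition 2.* Step 1 uses at most $p(p+1)/2$ tests, and step 2 uses $p(p-1)/2$. The output is acyclic because $\pi$ extends it.

The two sides of (2) are the BIC scores of nested conditional models. The larger model is always correctly specified, and the smaller one is correctly specified exactly when $Y$ is terminal. If $Y$ is not terminal, the larger model gains order $N$ in log-likelihood, and the test fails. If $Y$ is terminal, either the models coincide, or the gain is $O_P(1)$ and is outweighed by the penalty. Thus all of the finitely many possible tests are correct in the sample limit.

By Thm. 1, step 1 always removes a maximal element of a closed set. Hence $\pi$ extends $\prec$.

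In step 2, we maintain that $\mathbf W$ is closed and that the visited variables still in $\mathbf W$ are exactly the visited ones below $Y$ in $\prec$. Consider the next variable $X$. If $X\prec Y$, it is not maximal and is kept. Otherwise, suppose $X\prec D$ for some $D\in\mathbf W$. Then $D$ is $Y$ or has been visited and kept, which gives $X\prec Y$, a contradiction. So $X$ is maximal and is removed, leaving a closed set. ∎

*Proof of Proposition 3.* In the essential graph, repeatedly remove a potential sink that has no $\hat\prec$-successor among the remaining vertices. If this empties the graph, Facts 3 and 6 give a member of the class with a topological ordering that extends $\hat\prec$.

Conversely, suppose a member has such an ordering. In any remaining vertex set, the last vertex of this ordering has no $\hat\prec$-successor, and all its edges point into it in that member. Undirected edges of the essential graph belong to no v-structure, so this vertex is a potential sink. The procedure therefore cannot get stuck.

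The second claim follows from Thm. 1. Indeed, a DAG is a subgraph of one that $P$ fits exactly when it has a valid topological ordering. ∎

*Proof of Theorem 3.* By Prop. 1, $P$ is cell-faithful in both cases. We work on the event that (S1) and (S2) hold for all pairs of DAGs and that $\hat\prec$ equals $\prec$. Its probability tends to one. Every run terminates, since the score increases strictly.

**Forward phase.** We show that an admissible class that $P$ does not fit has a score-increasing insertion that survives the veto.

Choose a member $G$ with a topological ordering that extends $\prec$. This ordering is valid. Since $P$ does not fit $G$, some $h_Y$ depends on a predecessor outside $\mathbf{Pa}^G_Y$. Let $\bar P$ be the mixture of the $P_{\mathbf I}$ with $Y\notin\mathbf I$, weighted in proportion to $w_{\mathbf I}$. Under $\bar P$, the conditional of $Y$ given $\mathbf{Pre}_Y$ is still $h_Y$.

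In the linear-Gaussian case, the term of $L$ belonging to $Y$ is a strictly increasing function of its least-squares residual variance under $\bar P$. The least-squares coefficients of $Y$ on $\mathbf{Pre}_Y$ are unique and are those of $h_Y$. So the regression on $\mathbf{Pa}^G_Y$ does not solve the normal equations for $\mathbf{Pre}_Y$. Its residual is therefore correlated with some $X\in\mathbf{Pre}_Y\setminus\mathbf{Pa}^G_Y$, and adding $X\to Y$ lowers $L$.

In the multinomial case, take any $\mathbf J\not\ni Y$. By composition, some $X\in\mathbf{Pre}_Y\setminus\mathbf{Pa}^G_Y$ is dependent on $Y$ given $\mathbf{Pa}^G_Y$ in $P_{\mathbf J}$. The corresponding independence in $\bar P$ is a system of homogeneous polynomial equations in the weights. It fails when all weight is on $\mathbf J$, so it fails outside a null set. We exclude the finitely many null sets that arise in this way. Adding $X\to Y$ then lowers $L$ by a positive multiple of a positive conditional mutual information.

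In both cases, the insertion increases the score by (S1). It preserves the topological ordering, so it survives the veto.

**Backward phase.** Suppose $P$ fits $G$, and $G$ is not equivalent to $H$. Thm. 2 gives a sequence from $H$ to $G$, which must contain an addition. Let the last addition turn $G''$ into $G'$.

Then $G'$ is equivalent to $G$, so passing to $G''$ is a Delete operator. The initial part of the sequence shows that $P$ fits $G''$. This deletion increases the score by (S2), and it survives the veto by Prop. 3.

Together, these two arguments show that a run can stop only at the class of $H$. In a two-phase run, the insertions end at a class that $P$ fits. By (S1), score-increasing deletions preserve this property, so they end at the class of $H$.

Finally, $H$ outscores every class that $P$ does not fit, by (S1). It outscores every other class that $P$ fits, by repeated use of the backward argument. ∎

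*Proof of Corollary 1.* A two-phase run has at most $p(p-1)$ steps. Each Insert or Delete is specified by an ordered pair of variables and a subset of the undirected neighbors of one of them. It can be checked and applied in polynomial time [6, Sec. 4]. By Fact 3, undirected edges lie within cells, so each step has $O(p^22^c)$ candidates. Props. 2 and 3 bound the remaining work. ∎

*Proof of Corollary 2.* Let $r=\lfloor\log_2p\rfloor+1$, so that $2^r-1\ge p$. Give the variables distinct binary strings of length $r$, none consisting only of ones. Let the $j$-th target contain the variables whose $j$-th bit is one. This family is conservative, and its cells are singletons.

If $P$ fits a DAG, dropping the parents on which kernels do not depend gives a minimal DAG. For any such DAG, Prop. 1 and Thm. 1 show that its topological orderings are exactly the valid orderings, which are determined by $P$. Along one of them, the parents of $Y$ are the predecessors on which $h_Y$ depends. So the minimal DAG is unique.

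This DAG is alone in its class by Fact 3. Thm. 3 and Cor. 1, with $c=1$, complete the proof. ∎

### C.4 The lookahead lower bound

*Proof of Theorem 4.*

**Construction.** The variables are $U_0,\dots,U_m$ and $X_1,\dots,X_m$. For each $t$, the DAG $H$ has the edges $U_{t-1}\to X_t\to U_t$ and $U_{t-1}\to U_t$. The target is $\mathbf I=\{X_1,\dots,X_m\}$.

Let $U_0,Z_1,\dots,Z_m$ be standard normal and let $E_1,\dots,E_m$ be centered normal, all independent. In the observational regime,

$$X_t=-aU_{t-1}+E_t,\qquad U_t=U_{t-1}+X_t+\varepsilon Z_t .$$

In the experiment, each $X_t$ is instead drawn independently from $\mathcal N(0,\varepsilon^2)$.

Consider the observational regime at $\varepsilon=0$, where $U_t=(1-a)U_{t-1}+E_t$. Choose the variances of the $E_t$ so that

$$\operatorname{Var}U_t=1-a\quad(0<t<m),\qquad\operatorname{Var}U_m=1 .$$

The required values are $a(1-a)$ for $t=1$, then $(1-a)(2a-a^2)$ for $1<t<m$, and $1-(1-a)^3$ for $t=m$. They are positive for $0<a<1$, so $(U_0,X_1,\dots,X_m,Z_1,\dots,Z_m)$ is nondegenerate.

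Let $a\to0$ with $m$ fixed. Then $\operatorname{Var}X_t=\Theta(a)$ and $\operatorname{Cov}(X_t,U_0)=-a(1-a)^{t-1}$. For $s<t$,

$$\operatorname{Cov}(X_s,X_t)=-a(1-a)^{t-1-s}\big(\operatorname{Var}U_s-(1-a)\operatorname{Var}U_{s-1}\big)=O(a^2).$$

Hence, for any set $\mathbf S$ of $X$-variables other than $X_t$,

$$\operatorname{Cov}(X_t,U_0\mid\mathbf S)=-a+O(a^2).\tag{4}$$

Fix $a>0$ small enough that all these partial covariances are nonzero. From now on, $\varepsilon\to0$.

**The reversed graph has vanishing loss.** Let $R$ be $H$ with every edge reversed. Define a family $Q$ that fits $R$ as follows. Take $U_m$ standard normal, and set $U_{t-1}=U_t-X_t-\varepsilon Z_t$ with independent standard normal noise $Z_t$. Observationally, draw $X_t$ given $U_t$ from its true conditional law at $\varepsilon=0$. In the experiment, draw it from $\mathcal N(0,\varepsilon^2)$.

In the observational regime, use the coordinates $(U_0,\dots,U_m,Z_1,\dots,Z_m)$, where $Z_t=(U_t-U_{t-1}-X_t)/\varepsilon$. Both $P_\emptyset$ and $Q_\emptyset$ converge to the same nondegenerate Gaussian. In this limit the $Z_t$ are independent standard normals, and the $U_t$ form one Markov chain, generated forwards under $P$ and backwards under $Q$.

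In the experiment, use the coordinates $U_m$, $X_t/\varepsilon$ and $Z_t$. Both laws converge to the standard normal. KL divergence is invariant under these changes of coordinates and continuous at nondegenerate Gaussians. Therefore $L(R)\to0$.

**Graphs with vanishing loss are of two kinds.** Pass to a sequence $\varepsilon\to0$ along which the loss of every DAG converges in $[0,\infty]$. Call a DAG *good* if its limit is zero. Define

$$\varphi(G)=\#\{t:\ G\text{ contains }U_i\to X_t\text{ for some }i<t\}.$$

We claim that $\varphi(G)\in\{0,m\}$ for every good $G$.

Fix a topological ordering of $G$. By the chain rule, $L(G)$ is a weighted sum of nonnegative conditional KL divergences, one per variable and regime. Each tends to zero.

The fitted kernel of $U_i$ has the same variance $\tau^2$ in both regimes. If the true variance given all predecessors is $\sigma^2$, the corresponding divergence is at least $\frac12(\rho-1-\log\rho)$, where $\rho=\sigma^2/\tau^2$. Thus

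$$\operatorname{Var}_\emptyset(U_i\mid\mathbf{Pre}_{U_i})\big/\operatorname{Var}_{\mathbf I}(U_i\mid\mathbf{Pre}_{U_i})\to1\quad\text{for every }i.\tag{5}$$

Let $U_j$ be the first $U$-variable in the ordering. In the experiment, its conditional variance tends to one, since $U_0$ is independent of all the $X_t$. By (5), its observational conditional variance at $\varepsilon=0$ also equals one. This forces $j\in\{0,m\}$. If $j=0$, it also forces $U_0$ to precede every $X_t$, since it is correlated with each of them.

For a given $t$, divide the $U$-variables into two sides, with indices below $t$ and at least $t$. Let $U_i$ be the first variable in the ordering from the side not containing $U_j$. We show that $X_t$ precedes $U_i$, and hence precedes that whole side.

In the experiment, the conditional variance of $U_i$ is at most $\operatorname{Var}(U_i-U_j)\le2m\varepsilon^2$. Suppose $X_t$ does not precede $U_i$. Then all predecessors of $U_i$ are functions of

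$$\mathbf T=\big(U_j,\ (X_s)_{s\ne t},\ Z_1,\dots,Z_m\big).$$

The observational conditional variance of $U_i$ is then at least $\operatorname{Var}(U_i\mid\mathbf T)=\operatorname{Var}(X_t\mid\mathbf T)$. This has a positive limit, because $(\mathbf T,X_t)$ is nondegenerate at $\varepsilon=0$. That contradicts (5).

If $j=m$, each $X_t$ therefore precedes all $U_i$ with $i<t$. So $\varphi(G)=0$.

If $j=0$, each $X_t$ must have a $U$-parent. Otherwise its parents form a set $\mathbf S$ of $X$-variables, and its observational divergence is at least the mutual information of $X_t$ and $U_0$ given $\mathbf S$. By (4), this has a positive limit. Since $X_t$ precedes all $U_i$ with $i\ge t$, its $U$-parent has index below $t$. So $\varphi(G)=m$, which proves the claim.

**The trap.** Fix $\varepsilon$ in the sequence so small that every DAG that is not good has loss strictly above $L(R)$. By Fact 5 and continuity, we can perturb the parameters to make both distributions faithful while keeping these finitely many strict inequalities.

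If a subgraph $G$ of $R$ has $L(G)>L(R)$, then adding some edge of $R$ lowers its loss. This is the normal-equations argument from Thm. 3, with $\mathbf{Pa}^R_Y$ in place of $\mathbf{Pre}_Y$. By (S1), score-increasing insertions thus lead from the empty graph to a subgraph of $R$ with loss $L(R)$. Let $\mathcal E$ be its class.

The edges counted by $\varphi$ are cut. By Fact 3, $\varphi$ is therefore constant on classes, and one operator changes it by at most one. We have $\varphi(\mathcal E)=0$ and $\varphi(H)=m$.

By (S1), every class reached from $\mathcal E$ by improving moves has loss at most $L(R)$. Its members are good, so its value of $\varphi$ is $0$ or $m$. An $(m-1)$-move cannot pass from the first value to the second, so the class of $H$ is never reached. ∎

## D Frequently Asked Questions

**Q1. Does the inconsistency of GIES contradict Theorem 2?**

**Answer.** No. Thm. 2 shows that deletions succeed from any class that the data fits. Without the veto, the search may never reach such a class.

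**Q2. Could Theorem 2 assume only that $H_{\overline{\mathbf I}}\le G_{\overline{\mathbf I}}$ for each target?**

**Answer.** No. Let $H$ be $Y\to X$, let $G$ be $X\to Y$, and let $\mathcal I=\{\emptyset,\{X\}\}$. Both inclusions hold, but the edge is cut, so no sequence as in (d) exists. The sharing of kernels across experiments in (1) is essential.

**Q3. Why not run GES on each dataset and merge the results?**

**Answer.** That procedure is consistent when every $P_{\mathbf I}$ is faithful, but each of its searches sees only one dataset. In CGIES, each local score uses all samples in which the mechanism is intact. CGIES also remains correct in settings where the individual distributions are unfaithful (Cor. 2).
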